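# Two-Layer Networks Trade Norm for Samples: Sharp Lower Bounds for Rotationally Invariant Training in the XOR Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasgow (2023) proved that minibatch SGD on a two-layer ReLU network learns XOR on the $d$-dimensional hypercube from $d\,\mathrm{polylog}(d)$ samples, and that rotationally invariant algorithms need $d/\log^2 d$. We prove linear lower bounds for two-layer networks. They use one property of training, that the first layer is isotropic outside the span of the data, and their constants are optimal among learners with this property. Networks of path norm at most $\sqrt d/\log^2 d$, which include Glasgow's, need $(1-o(1))d$ samples to reach small logistic loss. Under the square loss, networks of any width and path norm at most $\exp(d^\beta)$ have the sharp threshold
$$\min\Big\{\alpha_*,\ \frac{1-\beta}{2-\beta}\Big\}\,d,$$
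where $\alpha_*\approx0.4795$ is the threshold of message passing in binary compressed sensing. The same threshold holds for every nonconstant junta, and we compute the optimal loss below it.

## 1 Introduction

The XOR function $y=-x_1x_2$ on $\{\pm1\}^d$ is a basic example on which feature learning beats kernel methods. Kernels need order $d^2$ samples, while Glasgow [9] showed that ordinary minibatch SGD on a two-layer ReLU network needs only $d\,\mathrm{polylog}(d)$. The same paper shows that a rotationally invariant algorithm cannot succeed with $d/\log^2d$ samples. This leaves open whether better training could bring the same architecture down to $o(d)$ samples.

A linear lower bound may look immediate, since gradient steps move the first layer only within the span of the $n$ training inputs. On the hypercube this reasoning fails. Even for $n=0.001d$, the projection of a test point onto that span determines the point exactly (Lemma 13). The label is therefore a function of the projection, and the question is whether a two-layer network can compute this function.

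We answer the question for every width, with the path norm as the measure of size.

| Path norm at most | Loss | Threshold for $n/d$ |
|---|---|---|
| $\sqrt d/\log^2d$ | logistic | $1$ |
| $\mathrm{poly}(d)$ | square | $\alpha_*\approx0.4795$ |
| $\exp(d^\beta)$, $0<\beta<1$ | square | $\min\{\alpha_*,(1-\beta)/(2-\beta)\}$ |

The lower bounds hold for every step size, batch size, training loss and number of passes. At polynomial norm, then, only the logarithmic factors in [9] can be removed. The matching constructions keep their weights in the span of the data, but they use the coordinates of the cube. They show that the span restriction yields no better constants. We do not claim that SGD attains them.

### 1.1 Related Work

**Lower Bounds from Rotational Invariance.** Invariance and span arguments go back to Ng [14] and Warmuth and Vishwanathan [19]. Linear lower bounds are known for sparse linear targets with Hadamard or Gaussian inputs [18], and later work treats noisy labels [8]. Abbe and Boix-Adserà [1] use symmetry to limit noisy gradient descent. Barzilai and Shamir [4] bound the number of iterations of vanilla SGD on multi-index models, up to logarithmic factors. For noiseless Boolean XOR, the best earlier bound we know that applies to all rotationally invariant training is the $d/\log^2d$ of [9]. That bound allows arbitrary predictors and concerns classification error. Ours are specific to two-layer networks and convex losses.

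**Message Passing and Polynomials.** The constant $\alpha_*$ comes from the analysis of binary multiuser detection [17]. Jeon et al. [10] tabulate $1/\alpha_*\approx2.0855$ as the exact recovery threshold of approximate message passing (AMP). In spiked matrix models, AMP is optimal among polynomials of constant degree [13] and of growing degree [12, 7]. Our treatment of low frequencies is an analogous statement for sign measurements. Like [16, 7], it uses a dual certificate indexed by graphs. A degree bound does not by itself control networks, since a single neuron can have very high degree. Indeed, our networks pass the AMP threshold once $\beta>0.08$.

**Fourier Analysis and Lattices.** Decomposing two-layer networks into plane waves is standard [3, 6]. Our estimates on integer points follow the division into structured and unstructured vectors of Rudelson and Vershynin [15]. Our stretched-exponential construction adapts the periodic Gaussian that Aharonov and Regev [2] used for lattice problems with preprocessing.

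### 1.2 Organization of Paper

Section 2 defines the learners and Section 3 states the results. Section 4 outlines the argument, and Section 5 discusses its scope. The Appendix contains the proofs.

### 1.3 Notation

For vectors, $\|\cdot\|$ is the Euclidean norm. For functions on the cube, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to the uniform measure. We write $x^S=\prod_{j\in S}x_j$, and $h^{>j}$ for the part of $h$ of degree above $j$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. The variable $Z$ is standard Gaussian.

## 2 Model and Setting

### 2.1 Data

Inputs are uniform on $\{\pm1\}^d$. The target is a fixed junta $y(x)=\sum_{S\subseteq[k_0]}\hat y(S)x^S$, such as XOR. The training inputs are the rows of a uniformly random $X\in\{\pm1\}^{n\times d}$, where $n/d\to\alpha\in(0,1)$. Let $V$ be the row span of $X$, and let $O_V$ be the group of orthogonal maps that fix $V$ pointwise.

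### 2.2 Training

**Model.** With $\sigma(t)=\max(t,0)$, a network of any finite width and its path norm are
$$f(x)=\sum_ja_j\sigma(w_j^Tx+b_j),\qquad\|f\|_{\rm path}=\sum_j|a_j|\,(\|w_j\|+|b_j|).$$

**Learners.** A learner maps $X$ to a random network, and may know $y$. It is *span-symmetric* if, for every $X$ and $U\in O_V$, replacing all the $w_j$ by $Uw_j$ preserves the law of its output.

SGD from a rotationally invariant initialization is span-symmetric, also with momentum, weight decay or reuse of data. Indeed, applying $U\in O_V$ to the initial weights leaves all training preactivations unchanged, so it applies $U$ to the whole trajectory. Any learner with all $w_j\in V$ is span-symmetric too.

We define
$$\mathcal R_d(B)=\inf\ \mathbb E\|f-y\|_2^2,$$
where the infimum is over span-symmetric learners with $\|f\|_{\rm path}\le B$. Our lower bounds also cover learners that meet the norm bound only w.h.p., since we can replace their output by zero when it fails.

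## 3 Main Results

The minimum mean squared error for a uniform sign observed in Gaussian noise of variance $1/v$ is
$$\operatorname{mmse}(v)=1-\mathbb E\tanh^2(v+\sqrt vZ)=e^{-v/2}\,\mathbb E\operatorname{sech}(\sqrt vZ).$$
Set
$$\alpha_*=\max_{v>0}\ v\operatorname{mmse}(v).$$
For $\alpha\le\alpha_*$, let $v_\alpha$ be the smallest solution of $v\operatorname{mmse}(v)=\alpha$, and put $q_\alpha=1-\operatorname{mmse}(v_\alpha)$. For $\alpha>\alpha_*$, put $q_\alpha=1$. Finally, let
$$\mathcal L(\alpha)=\sum_S\hat y(S)^2\big(1-q_\alpha^{|S|}\big).$$

**Theorem 1.** *Fix $\beta\in(0,1)$ and let $\alpha_c(\beta)=\min\{\alpha_*,\frac{1-\beta}{2-\beta}\}$. Then*
$$\lim_{d\to\infty}\mathcal R_d\big(e^{d^\beta}\big)=\begin{cases}\mathcal L(\alpha)&\text{if }\alpha<\alpha_c(\beta),\\0&\text{if }\alpha>\alpha_c(\beta).\end{cases}$$
*Moreover, for every $\alpha$ and $\epsilon>0$ there is a $C$ such that networks with weights in $V$, and with width and path norm at most $d^C$, attain expected loss $\mathcal L(\alpha)+\epsilon$ or less for large $d$.*

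For XOR, $\mathcal L(\alpha)=1-q_\alpha^2$. Numerically, it decreases from $1$ to about $0.535$ as $\alpha$ rises to $\alpha_*$, and then jumps to zero. For $\alpha<\alpha_*$, the path norm needed for vanishing loss is
$$\exp\Big(d^{\frac{1-2\alpha}{1-\alpha}+o(1)}\Big).$$

The networks in [9] have path norm $O(\log\log d)$, by the signal-heavy invariant maintained there. For norms this small, and up to nearly $\sqrt d$, the threshold is higher.

**Theorem 2.** *Let $y$ be XOR and $\alpha<1$. There is $c(\alpha)>0$ such that every span-symmetric learner with $\|f\|_{\rm path}\le\sqrt d/\log^2d$ satisfies, w.h.p.,*
$$\mathbb E_x\log\big(1+e^{-y(x)f(x)}\big)\ge c(\alpha).$$

The constant $1$ is optimal in this class. If $n\ge(1+\epsilon)d$, then $V=\mathbb R^d$ w.h.p., and the four-neuron network $M(|x_1-x_2|-|x_1+x_2|)$ has vanishing loss for any $M\to\infty$.

## 4 Proof Overview

For the lower bound in Theorem 1, convexity lets us replace $f$ by its average $\bar f$ over $O_V$. We construct a function $h$ such that $y-h$ is almost orthogonal to every averaged neuron. Then $\|y-\bar f\|_2^2\ge\|y\|_2^2-\|h\|_2^2-o(1)$. Because the network may have norm $e^{d^\beta}$, the orthogonality must hold to a comparable precision. We prove it one plane wave $e^{iw^Tx}$ at a time. Averaging removes the waves with $w$ far from $V$, so the main case is $w\in V$.

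### 4.1 Low Frequencies

A wave with small $\|w\|$ is close to a polynomial in $Xx$.

**Lemma 3** (Informal; see Lemma 9). *For $\alpha<\alpha_*$, there is an $h$ with $\|h\|_2^2$ at most about $\|y\|_2^2-\mathcal L(\alpha)$ that has almost the same correlations as $y$ with polynomials in $Xx$ of degree up to $d/\log^3d$. Its Fourier weight decays exponentially in the degree.*

We obtain $h$ by applying an identity in one coordinate repeatedly, each time at a fresh coordinate. This produces a sum over forests, whose generating function can be made to converge whenever $\alpha<\alpha_*$.

### 4.2 High Frequencies

On the cube, a frequency matters only modulo $\pi\mathbb Z^d$, up to sign. A wave far from this lattice has almost all its weight at high degree, so it is almost orthogonal to $y-h$. The danger is a long vector in $V$ that passes close to the lattice and so imitates a low frequency outside $V$.

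**Lemma 4** (Informal; see Lemma 12). *Let $\beta<\frac{1-2\alpha}{1-\alpha}$. Every vector of $V$ within $d^{\beta/2}$ of $\pi\mathbb Z^d$ differs from a point of $V\cap\pi\mathbb Z^d$ by a low frequency.*

This exponent is optimal. The integer kernel of $X$ has no short vectors, so summing a wide Gaussian over a coset of the kernel isolates the test point. The Fourier expansion of that sum is a mixture of waves in $V$, and its total mass matches the lower bound.

Theorem 2 has a separate, shorter proof. We tilt the coordinates $x_3,\dots,x_d$ so that their means cancel the effect of $x_1$ on every direction in $V$.

## 5 Conclusion and Discussion

At polynomial norm, rotationally invariant training of a two-layer network needs a linear number of samples for XOR. Allowing norm $\exp(d^\beta)$ changes only the constant. We close with the limits of these results.

**Span Restriction vs. Algorithms.** Our constructions know the coordinate system. We have not shown that they can be found by a rotationally invariant algorithm, and particular algorithms may need more samples.

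**Square Loss vs. Logistic Loss.** The certificate for Theorem 1 is controlled in $L^2$. Extending the theorem to the logistic loss by this method would require a pointwise bounded certificate, which we have only in the range of Theorem 2.

**Small Norm vs. Polynomial Norm.** We have not determined the threshold for a fixed budget $d^C$ with $C\ge1/2$.

## References

1. E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
2. D. Aharonov, O. Regev. Lattice problems in NP ∩ coNP. *J. ACM*, 2005.
3. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
4. D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
5. M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
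6. R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
7. D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.
8. A. Ghosh, B. Yu, M. Warmuth, P. Bartlett. Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
9. M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. arXiv:2309.15111.
10. C. Jeon, R. Ghods, A. Maleki, C. Studer. Optimality of large MIMO detection via approximate message passing. arXiv:1510.06095.
11. B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
12. Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.
13. A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.
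14. A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML, 2004.
15. M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.
16. Y. Sohn, A. Wein. Sharp phase transitions in estimation with low-degree polynomials. STOC, 2025.
17. T. Tanaka. A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inf. Theory*, 2002.
18. M. Warmuth, W. Kotłowski, E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625.
19. M. Warmuth, S. V. N. Vishwanathan. Leaving the span. COLT, 2005.

# Appendix

## A Notation and Organization

The columns of $X$ are $c_1,\dots,c_d$. Let $P$ be the orthogonal projection onto $V$, and write $w_\perp=w-Pw$. We use $(d)_N$ for the falling factorial. Constants $c,C>0$ may depend on all fixed parameters. By the Bai–Yin theorem, w.h.p. all $n$ singular values of $X$ lie in $[c\sqrt d,C\sqrt d]$. Put
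$$s_*=\frac{\alpha}{2(1-\alpha)},\qquad\text{so that}\qquad\alpha<\frac{1-\beta}{2-\beta}\iff\beta<1-2s_*.$$

Appendix B collects tools. Appendices C and D treat low and high frequencies. Appendices E and F prove the two theorems.

## B Auxiliary Lemmas

**Lemma 5.** *If $\alpha<\alpha_*$, then $v\operatorname{mmse}(v)>\alpha$ for all $v$ slightly larger than $v_\alpha$.*

*Proof.* The function $t\mapsto\operatorname{sech}(e^t)$ and the density of $\log|Z|$ are log-concave. By Prékopa's theorem, $\mathbb E\operatorname{sech}(\sqrt vZ)$ is log-concave in $\log v$. Hence $v\operatorname{mmse}(v)$ is strictly log-concave in $\log v$. It tends to zero at both ends, so it increases strictly up to its maximum. ∎

**Lemma 6** (Networks and ridge functions).

1. *On the ball $\|x\|\le\sqrt d$, every network equals $\int e^{iw^Tx}d\nu(w)$ for a complex measure $\nu$ of total variation at most $\sqrt d\,\|f\|_{\rm path}$.*
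2. *Let $F$ be a signed mixture, of total mass $M\ge1$, of functions $\phi(u^Tx)$. Suppose each $u\in V$ is a unit vector and $|\phi|,|\phi'|,|\phi''|\le d^{O(1)}$ on $[-\sqrt d,\sqrt d]$. Then some network with weights in $V$, and with width and path norm at most $M^2d^{O(1)}$, has $\|f-F\|_2^2\le1/d$.*

*Proof.* (1) Let $T=\sqrt d(\|w\|+|b|)$. On $[-T,T]$ we have $\sigma(t)=(T-|t-T|)_+$. This is a translate of a positive definite function of height $T$, so its Fourier measure has total variation $T$.

(2) With $T=\sqrt d$, write
$$\phi(t)=\phi(-T)+\phi'(-T)\sigma(t+T)+\int_{-T}^T\phi''(b)\sigma(t-b)\,db.$$
Thus $F$ is a mixture of neurons with total path norm $B\le Md^{O(1)}$. Sample $p$ neurons in proportion to their path norms, as in [3]. The resulting network has path norm $B$ and expected squared error at most $B^2/p$. ∎

**Lemma 7** (Spherical averages). *Let $z$ be uniform on the unit sphere of $\mathbb R^N$, where $d/2\le N\le d$. Then*
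$$|\mathbb Ee^{itz_1}|\le C\sqrt d\,e^{-c\min(t^2/d,\ d)}.$$

*Proof.* Take $t\ge0$. The density of $z_1$ is $(1-u^2)^{(N-3)/2}$ times a constant at most $C\sqrt d$. Move the contour $[-1,1]$ up to height $\tau=\min(t/d,1/5)$. On the horizontal side, $|1-u^2|\le1+\tau^2$, so the unnormalized integrand is at most $e^{-t\tau+d\tau^2/2}\le e^{-t\tau/2}$. On the vertical sides, $|1-u^2|\le1/2$. ∎

**Theorem 8** (State evolution; [5, Theorem 4 and Section 5]). *Let $A=X/\sqrt n$, and let $\eta_0,\eta_1,\dots$ be fixed polynomials, applied coordinatewise. Starting from $\hat x^0=0$ and $z^0=Ax$, define*
$$r^t=\hat x^t+A^Tz^t,\qquad\hat x^{t+1}=\eta_t(r^t),\qquad z^{t+1}=Ax-A\hat x^{t+1}+\frac{z^t}{n}\sum_j\eta_t'(r^t_j).$$
*Let $\tau_0^2=1/\alpha$ and $\tau_{t+1}^2=\alpha^{-1}\mathbb E(\eta_t(x_1+\tau_tZ)-x_1)^2$. For each fixed $t$ and polynomial $\phi$,*
$$\frac1d\sum_j\phi(r_j^t,x_j)\to\mathbb E\phi(x_1+\tau_tZ,x_1)\quad\text{in probability.}$$

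## C Low Frequencies

Set $K=\lfloor d/\log d\rfloor$ and $D=\lfloor d/\log^3d\rfloor$, so that $d^{O(D)}=e^{o(K)}$.

**Lemma 9** (Certificate). *Let $\alpha<\alpha_*$ and $\epsilon>0$. For large $d$ there is a function $h=h_X$ on the cube with the following properties.*

- **H1.** $\mathbb E\|h\|_2^2\le\|y\|_2^2-\mathcal L(\alpha)+\epsilon$.
- **H2.** $\mathbb E\|h^{>j}\|_2^2\le Ce^{-cj}$ *for all $j$.*
- **H3.** *W.h.p., $|\langle y-h,(u^Tx)^l\rangle|\le e^{-cK}$ for all $0\le l\le D$ and all $u\in V$ with $\|u\|\le1$.*

### C.1 An Identity in One Coordinate

**Lemma 10.** *For each $v>0$ there is an even polynomial $\varphi$ with $\varphi(0)=1$ such that, writing*
$$G(t)=e^{-t}\varphi(t)=\sum_k\gamma_k\frac{t^k}{k!},\qquad\frac1\mu=\sum_k\gamma_k^2\frac{v^k}{k!},$$
*the number $\mu$ is as close as desired to $\operatorname{mmse}(v)$.*

*Proof.* Let $z\sim N(0,v)$, let $B$ be an even polynomial with $\mathbb EB(z)=1$, and put $\varphi(t)=\mathbb EB(z+t)$. A Gaussian change of measure gives $G(t)=\mathbb E\tilde G(z+t)$, where $\tilde G(z)=e^{-z-v/2}B(z+v)$. Parseval's identity for Hermite polynomials and a second change of measure give
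$$1/\mu=\mathbb E\tilde G(z)^2=e^{v/2}\,\mathbb E[\cosh(z)B(z)^2].$$
The weight here is a mixture of two Gaussians, so polynomials are dense in its $L^2$ space. Let $B$ approach $\operatorname{sech}(z)/\mathbb E\operatorname{sech}(z)$. The right side tends to $1/\operatorname{mmse}(v)$. ∎

By Lemmas 5 and 10, we may fix $v$ and $G$ such that $\alpha<v\mu$ and $1-\mu$ is arbitrarily close to $q_\alpha$. Note that $\gamma_0=1$, $\gamma_1=-1$ and $|\gamma_k|\le C^k$. Write $1-\mu G(t)=\sum_k\psi_kt^k/k!$. Then
$$\sum_k\psi_k^2\frac{v^k}{k!}=1-2\mu+\mu=1-\mu.\tag{1}$$

Put $\xi_j=x_jc_j$, with entries $\xi_{aj}$. These are independent uniform signs, and they are independent of $x$. Since $\varphi$ is even, for every $X$ and $\theta\in\mathbb R^n$,
$$\mathbb E_{x_j}\big[x_jG(\theta^T\xi_j)e^{\theta^T\xi_j}\big]=\mathbb E_{x_j}[x_j]\,\varphi(\theta^Tc_j)=0.\tag{2}$$

### C.2 Sums over Forests

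Fix a nonempty $S\subseteq[k_0]$, and let $r=|S|$. We allow $d'=d+D$ vertices, giving the extra ones independent sign vectors $\xi_j$.

A *diagram* $\mathcal D$ is a rooted forest on a subset of $[d']$, with root set $S$ and a label $a_e\in[n]$ on each edge. At a non-root vertex of degree two, the two labels must differ. Define
$$\chi_{\mathcal D}=\prod_{e=\{i,j\}}\xi_{a_ei}\xi_{a_ej}.$$
If vertex $j$ has $k_j$ children, set $g_j=\psi_{k_j}$ when $j$ is a root and $g_j=\gamma_{k_j}$ otherwise.

A *plane forest* has $r$ ordered roots and ordered children, and no labels. Define
$$\Lambda_\delta(k)=\sum_m\binom k{2m}(2m-1)!!\,\delta^m=\mathbb E(1+\sqrt\delta Z)^k,$$
$$W_N(\delta)=\sum_{\substack{\text{plane forests}\\\text{with }N\text{ edges}}}\ \prod_j\frac{g_j^2\,\Lambda_\delta(\deg j)}{k_j!}.$$

Since $\alpha/\mu<v$, dominated convergence gives $A>\alpha$ and $\delta_0>0$ such that
$$A\sum_k\gamma_k^2\Lambda_\delta(k+1)\frac{v^k}{k!}\le v\qquad(0\le\delta\le\delta_0).$$
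Give each non-root vertex an extra factor $A$. By induction on height, the total weight of all plane trees hanging below an edge is at most $v$. Therefore
$$\sum_NA^NW_N(\delta)\le\Big(\sum_k\psi_k^2\Lambda_\delta(k)\frac{v^k}{k!}\Big)^r.$$
Together with (1), this gives
$$W_N(\delta)\le CA^{-N}\quad(\delta\le\delta_0),\qquad\sum_N\alpha^NW_N(0)\le(1-\mu)^r.\tag{3}$$

Call a diagram *proper* if the edges at each vertex have distinct labels.

**Lemma 11.** *There is $\delta=\delta_d\to0$ such that the following holds uniformly in $N\le2K$. For any coefficients $|\omega_{\mathcal D}|\le\prod_j|g_j|$ on diagrams with $N$ edges,*
$$\mathbb E\Big(\sum_{\mathcal D}\omega_{\mathcal D}\chi_{\mathcal D}\Big)^2\le\big((1+o(1))nd\big)^N\,W_N(\delta).$$
*If only improper diagrams occur, $W_N(\delta)$ may be replaced by $W_N(\delta)-W_N(0)$.*

*Proof.* The case $N=0$ is trivial. Otherwise, for each diagram choose at every vertex a maximal set of disjoint pairs of equally labelled edges. Let $m$ be the total number of pairs. Joining paired edges splits the forest into $N-m$ paths, each with a single label. The ends of these paths correspond exactly to the variables in the squarefree form of $\chi_{\mathcal D}$. Thus $\chi_{\mathcal D}$ determines $m$, and also the number $\nu_a$ of paths with label $a$.

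We count the diagrams with a given monomial in three steps.

1. Match the ends that have equal labels. There are $\prod_a(2\nu_a-1)!!$ ways.
2. Choose the lengths of the paths. There are at most $\binom Nm$ ways.
3. List the $m$ interior vertices of the paths, in a fixed order.

In the third step, call an entry *new* if it is not a root, an end of a path, or an earlier entry. A new vertex has all its edges paired. By the rule for degree two, its degree is at least four, so it appears at least twice in the list. Hence at most $m/2$ entries are new. A new entry has at most $d'$ choices, and any other has at most $N+r\le d'$. So there are at most $2^m(d'(N+r))^{m/2}$ lists.

Set $\delta^2=2\sqrt{d'(2K+r)}/n$, which tends to zero. The number of diagrams that share the monomial of $\mathcal D$ is at most
$$M_{\mathcal D}=\binom Nm(n\delta^2)^m\prod_a(2\nu_a-1)!!.$$
By orthogonality and Cauchy–Schwarz, the second moment is at most $\sum_{\mathcal D}\omega_{\mathcal D}^2M_{\mathcal D}$.

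Now fix the forest and the pairing. Labelling the paths one at a time gives
$$\sum_{\text{labels}}\prod_a(2\nu_a-1)!!=\prod_{i=0}^{N-m-1}(n+2i)\le(n+2N)^Nn^{-m}.$$
Also $\binom Nm\delta^{2m}\le(1+\delta)^N\delta^m$. The sum of $\delta^m$ over pairings is $\prod_j\Lambda_\delta(\deg j)$, and improper diagrams do not use the empty pairing.

Finally, a plane forest has at most $(d')^N$ assignments of vertices, and each forest on $[d']$ arises from $\prod_jk_j!$ such assigned plane forests. The total is at most $((1+\delta)(n+2N)d')^NW_N(\delta)$, with the stated improvement for improper diagrams. ∎

### C.3 Proof of Lemma 9

**Construction.** Fix $X$ and a nonempty $S$. For a formal power series $\Psi$ in $\theta$ whose coefficients depend on $x$, set
$$\mathcal E[\Psi]=\mathbb E_x\big[x^S\,\Psi\,e^{\theta^TXx}\big].$$
Begin with $\Psi_0=\prod_{j\in S}(1-\mu G(\theta^T\xi_j))$. Since $\theta^TXx=\sum_j\theta^T\xi_j$, identity (2) gives $\mathcal E[\Psi_0]=\mathcal E[1]$.

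Expand each power $(\theta^T\xi_j)^k$ over ordered tuples of indices. Regard each factor $\xi_{aj}\theta_a$ as an *open edge* with label $a$ hanging from vertex $j$. Suppose $j\in[d]$ is not yet a vertex of a given term. By (2), the value of $\mathcal E$ is unchanged if we replace one factor $\theta_a$ of that term by
$$\theta_a+\xi_{aj}G(\theta^T\xi_j)=\sum_{k\ge0}\frac{\gamma_k}{k!}\sum_{\substack{b\in[n]^k\\b\ne(a)}}\xi_{aj}\prod_{i=1}^k\xi_{b_ij}\theta_{b_i}.\tag{4}$$
The one-entry tuple $(a)$ is absent because $\gamma_1=-1$. This substitution closes an open edge at the new vertex $j$ and opens $k$ edges below it. It obeys the rule for degree two.

Perform $K$ rounds. In each round, take every term with an open edge, apply (4) to its first open edge in depth-first order, and average over all unused $j\in[d]$. A round lowers the degree in $\theta$ by at most one, so every coefficient remains a finite sum. We obtain
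$$\Psi_K=H+\sum_{L\ge1}\Xi_L(\theta),\qquad\Xi_L(\theta)=\sum_{b\in[n]^L}\Xi_b\,\theta_{b_1}\cdots\theta_{b_L},\qquad\mathcal E[\Psi_K]=\mathcal E[1],\tag{5}$$
where $b$ lists the open labels in depth-first order. Both $H$ and the $\Xi_b$ depend only on $\xi$.

Write $H=\sum_{N\le K}H_N$ according to the number of edges. Each ordering of the children in a diagram arises at most once. So $H_N$ is a sum over diagrams with coefficients at most $\prod_j|g_j|/(d-r)_N$ in absolute value.

Denote this $H$ by $H^S$, set $H^\emptyset=1$, and define
$$h=\sum_S\hat y(S)\,x^SH^S.$$

**Proof of H1 and H2.** Split $H_N=H_N'+H_N''$ into its proper and improper parts. By Lemma 11 and (3), each has second moment at most
$$(\alpha+o(1))^NW_N(\delta)\le Ce^{-cN}.$$
Every term of $x^SH_N$ involves at most $N+r$ coordinates of $x$, so this proves H2.

For fixed $N$ we have $W_N(\delta)\to W_N(0)$, and hence $\mathbb E(H_N'')^2\to0$. The $H_N'$ are mutually orthogonal, because $H'_N$ is multilinear and homogeneous of degree $2N$ in $\xi$. Dominated convergence and (3) give
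$$\limsup\mathbb E(H^S)^2\le(1-\mu)^{|S|}.$$
As $\xi$ is independent of $x$, we have $\mathbb E\|h\|_2^2=\sum_S\hat y(S)^2\,\mathbb E(H^S)^2$. Taking $1-\mu$ close to $q_\alpha$ proves H1.

**Proof of H3.** Each term of $\Xi_L$ has exactly $K$ non-root vertices. For $L\le D$, close its $i$-th open edge with the leaf $d+i$. The sum
$$\sum_b\Xi_b\prod_{i=1}^L\xi_{b_i,d+i}$$
then runs over diagrams with $K+L$ edges. Since $\gamma_0=1$, its coefficients are at most $\prod_j|g_j|/(d-r)_K$. Its second moment is $\mathbb E\sum_b\Xi_b^2$. Lemma 11 and (3) bound this by $Cd^{2L}e^{-cK}$. By Markov's inequality, w.h.p. $\mathbb E_x\sum_b\Xi_b^2\le e^{-cK/2}$ for all $L\le D$.

Taking the part of degree $l$ in (5) gives
$$\big\langle x^S(1-H^S),(\theta^TXx)^l\big\rangle=\sum_{L=1}^l\frac{l!}{(l-L)!}\big\langle x^S\Xi_L(\theta),(\theta^TXx)^{l-L}\big\rangle.$$
If $u=X^T\theta$ has $\|u\|\le1$, then $|u^Tx|\le\sqrt d$, and the singular value bound gives $\|\theta\|\le1$. By Cauchy–Schwarz, the right side is at most $d^{O(D)}e^{-cK/4}$ in absolute value. Summing over $S$ proves H3. ∎

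## D High Frequencies

In this appendix $\alpha<1/2$, so $s_*<1/2$. We write $\ell=\log d$.

### D.1 Almost Integral Vectors in the Span

**Lemma 12.** *Fix $s>s_*$. W.h.p., every $w\in V$ with $\operatorname{dist}(w,\mathbb Z^d)\le d^{1/2-s}$ lies within $C\sqrt d/\ell^2$ of $V\cap\mathbb Z^d$.*

*Proof.* For $\theta\in\mathbb R^n$, define
$$\Delta(\theta)=d^{-1/2}\operatorname{dist}(X^T\theta,\mathbb Z^d),\qquad[\theta]=\operatorname{dist}(\theta,\tfrac12\mathbb Z^n).$$
The function $\Delta$ is $\mathbb Z^n$-periodic and satisfies $\Delta(q\theta)\le q\Delta(\theta)$ for positive integers $q$. We work on the event $\|X\|\le C\sqrt d$, on which $\Delta$ is $C$-Lipschitz.

We have $|\mathbb Ee^{2\pi ic_j^T\theta}|=\prod_a|\cos2\pi\theta_a|\le e^{-[\theta]^2}$. The Fejér kernel of order $Q$ is nonnegative, and it is at least $cQ$ within $1/(2Q)$ of an integer. Hence
$$\mathbb P\Big(\operatorname{dist}(c_j^T\theta,\mathbb Z)\le\frac1{2Q}\Big)\le\frac CQ\sum_{q=0}^{Q-1}e^{-[q\theta]^2}.$$
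Suppose the right side is at most $\kappa$ on a deterministic set $\Theta$ contained in a ball of radius $r_0\ge1$. Take a $1/(Q\ell)$-net inside $\Theta$. At a net point with $\Delta\le C/(Q\ell)$, all but $o(d)$ of the numbers $c_j^T\theta$ are within $1/(2Q)$ of an integer. By a union bound,
$$\mathbb P\Big(\|X\|\le C\sqrt d,\ \exists\theta\in\Theta:\Delta(\theta)\le\frac1{Q\ell}\Big)\le(3r_0Q\ell)^n\,2^d\,\kappa^{(1-o(1))d}.\tag{6}$$

Fix $s'$ with $s_*<s'<\min(s,1/2)$, and put $Q_0=\lceil d^{s'}\rceil$. The following three claims hold w.h.p.

*Claim 1. If $\Delta(\theta)\le d^{-s}$, then $[q\theta]\le\ell$ for some $1\le q<Q_0$.*

Apply (6) with $Q=Q_0$ to the points of $[0,1]^n$ that have no such $q$. Here $r_0=\sqrt n$ and $\kappa=C/Q_0$. The bound is $d^{(\alpha(1/2+s')-s'+o(1))d}$, which tends to zero because $s'>s_*$.

*Claim 2. If $\|\eta\|\le2\ell$ and $\Delta(\eta)\le\ell^{-21}$, then $[\eta]\le\ell^{-2}$.*

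Write $\eta=\eta'+\eta''$, where $\eta'$ keeps the entries larger than $d^{-1/4}$ in absolute value. There are at most $4\ell^2\sqrt d$ such entries.

First consider those $\eta$ with $\|\eta''\|\ge\ell^{-3}$, and take $Q=\lfloor\ell^{20}\rfloor$. For $q<Q$ we have $[q\eta]\ge q\ell^{-3}$, so we may take $\kappa=C\ell^{-17}$. Then (6) is at most $\ell^{(22\alpha-17+o(1))d}$, which tends to zero.

For a counterexample with $\|\eta''\|<\ell^{-3}$, round $\eta'$ to multiples of $1/d$. This gives one of at most $\exp(\sqrt d\,\ell^4)$ vectors $\tilde\eta$, with $[\tilde\eta]\ge\ell^{-2}/2$ and $\Delta(\tilde\eta)\le C\ell^{-3}$. The empirical mean of $\sin^2(\pi c_j^T\tilde\eta)$ is then at most $C\ell^{-6}$. Its expectation is
$$\tfrac12\Big(1-\prod_a\cos2\pi\tilde\eta_a\Big)\ge c\ell^{-4}.$$
By Hoeffding's inequality, this deviation has probability at most $e^{-cd/\ell^8}$ for each $\tilde\eta$. A union bound finishes the claim.

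*Claim 3. Let $\Gamma\cong\mathbb Z^n$ be the group generated by $\{\pm1\}^n$. For some constant $\epsilon>0$ and every prime $p\le d$, any $(1-\epsilon)d$ columns of $X$ span $\Gamma/p\Gamma$.*

A subgroup containing more than half of the sign vectors contains both ends of an edge of the cube in every direction, so it equals $\Gamma$. Thus each new column increases the span in $\Gamma/p\Gamma$ with probability at least $1/2$, until the span is full. Since $\alpha<1/2$, a fixed set of columns fails with probability at most $e^{-cd}$, with $c$ independent of small $\epsilon$. Take a union bound over the sets and the primes.

Now let $w=X^T\theta$ with $\Delta(\theta)\le d^{-s}$. By Claim 1, $2q\theta\in\eta+\mathbb Z^n$ for some $q<Q_0$ and $\|\eta\|\le2\ell$. Since $\Delta(\eta)\le2Q_0d^{-s}$, Claim 2 gives $\theta_0\in\frac1{4q}\mathbb Z^n$ with $\|\theta-\theta_0\|\le\ell^{-2}/q$. It follows that $\Delta(\theta_0)=o(1/q)$, so all but $o(d)$ of the numbers $c_j^T\theta_0$ are integers.

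The homomorphism $g\mapsto g^T\theta_0$ from $\Gamma$ to $\mathbb R/\mathbb Z$ has order dividing $4q\le d$. If it were nonzero, a multiple of it would have prime order, contradicting Claim 3. Hence $X^T\theta_0\in V\cap\mathbb Z^d$, and $\|w-X^T\theta_0\|\le C\sqrt d/\ell^2$. ∎

### D.2 Short Vectors in the Kernel

**Lemma 13.** *Fix $0<s<s_*$. W.h.p., no nonzero $z\in\mathbb Z^d$ with $\|z\|\le d^{1/2+s}$ satisfies $Xz=0$. In particular, $x\mapsto Xx$ is injective on the cube.*

*Proof.* Subtract the first row from the others, halve them, and multiply column $j$ by $-X_{1j}$. This reduces the claim to a uniform matrix $Y\in\{0,1\}^{(n-1)\times d}$. We may assume that the entries of $z$ have no common factor.

Let $k=\lceil d/\ell^2\rceil$. W.h.p., for every prime $p\le d$, any $2k$ columns of $Y$ are linearly independent modulo $p$. Indeed, there are $e^{o(d)}$ possible relations, and each holds with probability at most $2^{-(n-1)}$. So we need only consider vectors $z$ that, for each prime $p\le d$, have more than $2k$ entries not divisible by $p$.

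Fix such a $z$, and let $M\ge1$ be the $(2k+1)$-th largest of the $|z_j|$. Put $M_0=d^{1/2+s}/\sqrt k$ and $\epsilon=\ell/\sqrt k$. Then $M\le M_0\le d$ and $2\epsilon M_0<1$. For a row $Y_a$, Fourier inversion gives
$$\mathbb P(Y_az=0)\le\int_{-1/2}^{1/2}\prod_j|\cos\pi tz_j|\,dt\le\int_{-1/2}^{1/2}e^{-\operatorname{dist}(tz,\mathbb Z^d)^2}dt.$$

Suppose $\operatorname{dist}(tz,\mathbb Z^d)\le\ell$, and let $m_j$ be the integer nearest to $tz_j$. All but at most $2k$ indices satisfy both $|z_j|\le M_0$ and $|tz_j-m_j|\le\epsilon$. At least one of these has $|z_j|\ge M$. Any two of them have $|m_iz_j-m_jz_i|<1$, so on these indices $m_j=\rho z_j$ for a single rational $\rho$. The denominator of $\rho$ is at most $d$ and divides all these $z_j$, so it equals $1$. Hence $|t|\le|t-\rho|\le\epsilon/M$.

It follows that $\mathbb P(Y_az=0)\le2\epsilon/M+e^{-\ell^2}\le3\epsilon/M$. At most $e^{o(d)}(3M)^d$ vectors have a given $M$. The total probability is at most
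$$\sum_{M\le M_0}e^{O(d)}M^d(\epsilon/M)^{n-1}\le d^{(s(1-\alpha)-\alpha/2+o(1))d}\to0.\qquad∎$$

## E Proof of Theorem 1

### E.1 Lower Bound

Let $\alpha<\alpha_c(\beta)$, so in particular $\alpha<1/2$. Choose $\beta<\beta'<1-2s_*$ and set $R=d^{\beta'/2}$. Take $h$ from Lemma 9.

W.h.p., H3 holds, the conclusion of Lemma 12 holds with $s=(1-\beta')/2$, and, by Markov's inequality,
$$\|y-h\|_2\le d,\qquad\|(y-h)^{>R^2/5}\|_2\le e^{-cR^2}.\tag{7}$$
Fix such an $X$. Let $U$ be Haar distributed on $O_V$, and put $\bar e_w(x)=\mathbb E_Ue^{i(Uw)^Tx}$. We claim that
$$\sup_{w\in\mathbb R^d}|\langle y-h,\bar e_w\rangle|\le e^{-cR^2}.\tag{8}$$

*Case 1: $\|w_\perp\|\ge R$.* We have $\mathbb E_x\|x_\perp\|^2\ge d/2$. By the Hanson–Wright inequality, $\|x_\perp\|^2\ge d/4$ except with probability $e^{-cd}$. Lemma 7, with $t=\|w_\perp\|\|x_\perp\|$, gives $\|\bar e_w\|_2\le e^{-cR^2}$. Now use (7).

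*Case 2: $\|w_\perp\|<R$ and $\operatorname{dist}(Pw,\pi\mathbb Z^d)\ge2R$.* Each $w'=Uw$ is at distance at least $R$ from $\pi\mathbb Z^d$, so $\sum_j\sin^2w'_j\ge0.4R^2$. On the cube,
$$e^{iw'^Tx}=\prod_j(\cos w'_j+ix_j\sin w'_j).$$
Its squared Fourier weight at degrees up to $R^2/5$ is therefore the probability that independent Bernoulli variables with means $\sin^2w'_j$ sum to at most $R^2/5$. By Chernoff's bound, this is at most $e^{-cR^2}$. Split the inner product at that degree, apply (7), and average over $U$.

*Case 3: $\|w_\perp\|<R$ and $\operatorname{dist}(Pw,\pi\mathbb Z^d)<2R$.* By Lemma 12, $Pw=\pi z+u$ with $z\in V\cap\mathbb Z^d$, $u\in V$ and $\|u\|^2\le Cd/\log^4d$. The factor $e^{i\pi z^Tx}$ is a constant sign on the cube. So we may assume $w=u+w_\perp$, and then $\|w\|^2=o(D)$.

Truncate the Taylor series of $e^{i(Uw)^Tx}$ below degree $D$. By Khintchine's inequality, the $L^2$ error is at most $(\sqrt{2D}\|w\|)^D/D!\le e^{-D}$. The retained terms average to
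$$\mathbb E_U((Uw)^Tx)^l=\sum_i\binom l{2i}\,\kappa_i\,\|w_\perp\|^{2i}(u^Tx)^{l-2i}\big(d-\|Px\|^2\big)^i,$$
with constants $\kappa_i\in[0,1]$. Expand $\|Px\|^2$ in an orthonormal basis of $V$ and polarize. The result is a combination of the powers in H3 whose coefficients have absolute sum $d^{O(D)}$. Hence
$$|\langle y-h,\bar e_w\rangle|\le de^{-D}+d^{O(D)}e^{-cK}.$$
This proves (8).

Now let $\|f\|_{\rm path}\le e^{d^\beta}$ and $\bar f(x)=\mathbb E_Uf(U^Tx)$. By Lemma 6(1) and (8), $\langle y-h,\bar f\rangle=o(1)$ uniformly in $f$. Therefore
$$\|y-\bar f\|_2^2=\|y\|_2^2-\|h\|_2^2+\|h-\bar f\|_2^2-2\langle y-h,\bar f\rangle\ge\|y\|_2^2-\|h\|_2^2-o(1).$$
For a span-symmetric learner, Jensen's inequality gives $\mathbb E\|y-f\|_2^2\ge\mathbb E\|y-\bar f\|_2^2$. Integrating over the good $X$ and using H1, we obtain
$$\liminf\mathcal R_d(e^{d^\beta})\ge\mathcal L(\alpha)-\epsilon$$
for every $\epsilon>0$.

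### E.2 Networks of Polynomial Size

The recursion $v_0=\alpha$, $v_{t+1}=\alpha/\operatorname{mmse}(v_t)$ is increasing. It tends to $v_\alpha$ if $\alpha\le\alpha_*$, and to infinity otherwise.

In Theorem 8, choose $\eta_t(x_1+\tau_tZ)$ to be the $L^2$ projection of $x_1$ onto polynomials of a large fixed degree in $x_1+\tau_tZ$. Polynomials are dense, so $\tau_t^{-2}$ can be made to follow $v_t$ as closely as desired for any fixed number of steps. The last estimate $\eta$ is odd and satisfies $\mathbb E\eta^2=\mathbb E[\eta x_1]=q'$, with $q'$ arbitrarily close to $q_\alpha$. Let $\hat x$ be the corresponding iterate, and put
$$F=\sum_S\hat y(S)\prod_{j\in S}\hat x_j.$$

The averages in Theorem 8 are polynomials of bounded degree in the independent signs $(X,x)$. By hypercontractivity and the Paley–Zygmund inequality, such polynomials are bounded in every $L^p$ once they are bounded in probability. So the averages converge in every $L^p$. By exchangeability, the joint moments of $(\hat x_j,x_j)_{j\le k_0}$ converge to those of independent copies of $(\eta,x_1)$. Hence
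$$\mathbb E\|F-y\|_2^2\to\sum_S\hat y(S)^2\big(1-q'^{|S|}\big).$$

For fixed $X$, the function $F$ is a polynomial of bounded degree in $Xx$ with coefficients of size $d^{O(1)}$. Polarization and Lemma 6(2) turn it into a network of polynomial width and path norm. This proves the last sentence of Theorem 1, and the upper bounds for $\alpha<\alpha_c(\beta)$ and for $\alpha>\alpha_*$.

### E.3 Networks of Stretched-Exponential Size

It remains to treat $\alpha>\frac{1-\beta}{2-\beta}$. By discarding samples we may assume $\alpha<1/2$. Choose $0<s<s'<s_*$ with $1-2s<\beta$, and set $\tau=d^{-s}$. If the conclusion of Lemma 13 fails for $s'$, output zero. This contributes $o(1)$ to the expected loss.

Otherwise fix $S$, and define for $z\in\mathbb Z^d$ and $w\in\mathbb R^d$
$$\phi(z)=\exp\Big(\frac{i\pi}2\sum_{j\in S}z_j-\frac{\tau^2}2\big(\|z\|^2-d\big)\Big),\qquad\Phi(w)=\sum_{z\in\mathbb Z^d}\phi(z)e^{-iw^Tz}.$$
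On the cube, $\phi(x)=i^{|S|}x^S$. By Poisson summation, $\Phi>0$. For $\theta$ uniform on $[0,2\pi)^n$ and $x\in\mathbb Z^d$,
$$F_S(x):=\mathbb E_\theta\big[\Phi(X^T\theta)e^{i\theta^TXx}\big]=\sum_{z\in\mathbb Z^d:\ Xz=Xx}\phi(z).$$

If $\|x\|\le\sqrt d$, every $z\ne x$ in this sum has $\|z\|\ge d^{1/2+s'}/2$. These terms contribute at most
$$e^{\tau^2d/2}\,e^{-\tau^2d^{1+2s'}/16}\sum_{z\in\mathbb Z^d}e^{-\tau^2\|z\|^2/4}\le\exp\Big(O(d\log d)-\tfrac1{16}d^{1+2(s'-s)}\Big)=o(1).$$
Thus $i^{-|S|}F_S=x^S+o(1)$ uniformly on the cube.

The function $F_S$ is a mixture of waves whose frequencies $X^T\theta$ lie in $V$ and have norm $d^{O(1)}$. Since $\Phi>0$, its total mass is
$$F_S(0)\le\exp(d^{1-2s}/2)+o(1).$$
Apply Lemma 6(2) to the real part of $\sum_S\hat y(S)i^{-|S|}F_S$. The resulting network has loss $o(1)$, and its width and path norm are at most $e^{d^\beta}$. ∎

## F Proof of Theorem 2

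**A vector orthogonal to the span.** Let $X'$ be $X$ without its first two columns, and put
$$\lambda=(\lambda_3,\dots,\lambda_d)=X'^T(X'X'^T)^{-1}c_1.$$
W.h.p. the singular values of $X'$ are at least $c\sqrt d$, so $\lambda$ is well defined and $\|\lambda\|\le C$. Since $c_1$ is independent of $X'$, Hoeffding's inequality gives $\|\lambda\|_\infty\le\log d/\sqrt d$ w.h.p. Fix such an $X$. Because $X'\lambda=c_1$, the vector $z=(1,0,-\lambda)$ lies in $V^\perp$.

**A bounded weight.** For $j\ge3$, put $Y_j=x_j+x_1\lambda_j$, and define
$$\rho(x)=e^{-(\lambda^TY)^2}\prod_{j\ge3}(1-x_1\lambda_jx_j).$$
Given $(x_1,x_2)$, the product is a probability density under which the $Y_j$ are independent and centered. The product is at most $\exp(-x_1\lambda^TY+\|\lambda\|^2)$, so $0\le\rho\le C$. By Jensen's inequality, $\mathbb E\rho\ge e^{-\|\lambda\|^2}\ge c$.

**One neuron.** Suppose $\|w\|+|b|\le1$. We show that
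$$\big|\mathbb E_x[\rho\,y\,\sigma(w^Tx+b)]\big|\le|z^Tw|+\frac{C\log^{3/2}d}{\sqrt d}.\tag{9}$$
We have $w^Tx=x_1z^Tw+w_2x_2+\sum_{j\ge3}w_jY_j$, and dropping the first term costs at most $|z^Tw|$. For fixed $x_2$, it remains to compare the expectations of
$$F(Y)=e^{-(\lambda^TY)^2}\sigma\Big(b+w_2x_2+\sum_{j\ge3}w_jY_j\Big)$$
under the two tilted laws, for $x_1=1$ and $x_1=-1$.

Switch the laws of the $Y_j$ one at a time. The two laws of $Y_j$ are centered, are supported in $[-2,2]$, and have Wasserstein distance at most $4|\lambda_j|$. Let $\phi_j(t)$ be the expectation of $F$ with $Y_j=t$ and the other coordinates under their current laws. Subtracting a linear function from $\phi_j$ shows that the switch costs at most $4|\lambda_j|$ times the oscillation of $\phi_j'$ on $[-2,2]$. By the product rule, that oscillation is at most
$$C\big(\lambda_j^2+|\lambda_jw_j|+|w_j|\,p_j\big),$$
where
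$$p_j=\mathbb P\Big(\Big|b+w_2x_2+\sum_{i\ge3,\ i\ne j}w_iY_i\Big|\le2|w_j|\Big).$$

The Kolmogorov–Rogozin inequality [11] gives the following. If $k$ independent variables each take two values at least $t$ apart, with probabilities in $[1/4,3/4]$, then their sum lies in any given interval of length $4t$ with probability $O(1/\sqrt{k+1})$. So if $|w_j|>0$ is the $k$-th largest of $|w_3|,\dots,|w_d|$, then $p_j\le C/\sqrt k$. By Cauchy–Schwarz, $\sum_j|w_j|p_j\le C\sqrt{\log d}$. The total cost is at most $C\|\lambda\|_\infty\sqrt{\log d}$, which proves (9).

**The network.** For $U$ Haar distributed on $O_V$,
$$\mathbb E_U|z^TUw|\le\frac{\|z\|\|w\|}{\sqrt{d-n}}\le\frac{C\|w\|}{\sqrt d}.$$
Sum (9) over the neurons, using homogeneity and span symmetry. With the outer expectation over the learner,
$$\mathbb E\big|\mathbb E_x[\rho yf]\big|\le\frac{\sqrt d}{\log^2d}\cdot\frac{C\log^{3/2}d}{\sqrt d}=o(1).$$
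So $\mathbb E_x[\rho yf]=o(1)$ w.h.p. By convexity, $\log(1+e^{-t})\ge\log2-t/2$. Since $0\le\rho\le C$,
$$\mathbb E_x\log(1+e^{-yf})\ge\frac1C\Big(\log2\cdot\mathbb E\rho-\frac12\mathbb E_x[\rho yf]\Big)\ge c(\alpha).\qquad∎$$
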